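# A lower bound for deterministic sweep estimators of an isolated smallest singular value

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of Xu, Qiao and Wei for the rank-deficient scaled total least squares (STLS) problem estimates the smallest singular value and vector of a triangular matrix by Van Loan's estimator and one extra triangular solve. We show how far such estimators can be improved. Consider any deterministic algorithm that reads a triangular matrix of order $N$ in $p$ sweeps by rows or columns, using $s\ge N$ words of $\log_2K$ bits. Assume that $K$ exceeds an absolute constant and that $ps$ is at most a small constant times $N^2$. Then the algorithm confuses a matrix having $\sigma_N\ge 1/K$ with one having $\sigma_{N-1}\ge 1/K$ and $\sigma_N\le K^{-cN/\sqrt{ps}}$, both of norm at most one. For $K\ge N$ the exponent is optimal up to a constant factor. The lower bound is unconditional. It also holds in exact real arithmetic, for $K$ large depending on the algorithm, and it carries over to the STLS existence test.

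## 1 Introduction

The scaled total least squares (STLS) problem is due to Rao [13]. In the form used by Paige and Strakoš [12], the data are $A\in\mathrm R^{m\times n}$ $(m>n)$, $b\in\mathrm R^m$ and $\lambda>0$, and the problem is
$$\min_{(\lambda b-r)\in\mathrm{range}(A+E)}\|[E,\ r]\|_F .$$
Xu, Qiao and Wei [18] treat the case $\mathrm{rank}(A)=k<n$. They work with the solution
$$\lambda x_{\rm STLS}=-V_{12}(v_{22}^T)^+, \tag{1}$$
where $V_{12}$ and $v_{22}^T$ are the first $n$ rows and the last row of the matrix of the last $n+1-k$ right singular vectors of $C=[A\ \ \lambda b]$. Their existence condition is $\sigma_k(A)>\sigma_{k+1}(C)$.

To avoid the SVD, they reduce both tasks to finding the smallest singular value and vector of a lower triangular factor $L$. They apply Van Loan's estimator [16] to $L$ and improve its output by a triangular solve. Their Table 1 shows a clear gain on random matrices whose two smallest singular values are separated. How much can be guaranteed with more solves, a better estimator, or a wider separation?

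Counterexamples to particular estimators are classical; see Cline and Rew [5] and Higham's survey [11]. The closest general result is by Demmel, Diament and Malajovich [7]. They prove, under technical assumptions, that even a coarse estimate of $\|L^{-1}\|$ costs as much as testing whether a matrix product is zero. That fast estimators must fail then follows from a conjecture on the cost of this test.

Unconditional lower bounds are known for algorithms that see a matrix only through products with vectors, for example [8]. They do not cover Van Loan's estimator, which chooses its right-hand side while reading the entries. There are also multi-pass streaming lower bounds for matrix rank, valid even for randomized algorithms [15]. Our problem is easy for randomized algorithms: by Dixon's analysis [9], one solve with a random right-hand side gives $\|L^{-1}\|$ to within a factor $O(\sqrt N)$ with probability close to one.

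In this paper, we prove an unconditional lower bound for all deterministic algorithms that sweep $p$ times over a read-only $L$ with $s\ge N$ words of workspace. Put $\nu=10^{-6}N/\sqrt{ps}$ and suppose that $\nu\ge2$ and $K$ is large. We construct two matrices of norm at most one that the algorithm cannot tell apart, with
$$\sigma_N(L_0)\ge K^{-1},\qquad \sigma_{N-1}(L_1)\ge K^{-1},\qquad \sigma_N(L_1)\le K^{-\nu}.$$
The vector returned for $L_1$ makes an angle of more than $84^\circ$ with the true singular vector. For $K\ge N$, a simple block test shows that $N/\sqrt{ps}$ is the right order for the exponent. We know of no earlier unconditional bound for this class of estimators.

Section 2 defines the class and gives the block test. Section 3 constructs the matrices, and Section 4 proves the lower bound, Theorem 4.4. Section 5 applies it to the STLS problem.

## 2 Algorithms

Throughout, $L$ is lower triangular of order $N$, and unmarked norms are 2-norms. A *line* of $L$ is a row or a column. A *sweep* presents all rows, or all columns, one at a time, in increasing or decreasing order.

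A *$(p,s)$-estimator* has a fixed initial state and a fixed list of $p$ sweeps. At each of the $pN$ steps, its new state is a function of its old state and the current line. The function may depend on the step. The output is an arbitrary function of the final state, and we assume that it includes a unit vector $w\in\mathrm R^N$. We consider two types.

- **Finite type with base $K$.** The state takes at most $K^s$ values, and the update functions are arbitrary. A program with $S$ bits of workspace has this type for every $K$, with $s=\lceil S/\log_2K\rceil$.
- **Real type.** The state lies in $\mathrm R^s$, and the update functions are semialgebraic. This allows any fixed number of exact arithmetic operations, square roots and comparisons.

A product or a solve with $L$ or $L^T$ takes one sweep and $O(N)$ numbers. The estimators of LINPACK [4], Van Loan [16] and Bischof [2] take $O(1)$ sweeps and $O(N)$ numbers, as does each iteration of Hager's estimator [10]. Hence Van Loan's estimator followed by $q$ solves has $p=q+O(1)$ and $s=O(N)$.

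We first show what can be achieved, using ordinary block substitution. Assume that
$$K\ge N\ge36,\qquad s\ge N,\qquad ps\le N^2,\qquad \|L\|\le1. \tag{2}$$

**Algorithm 1 (Block test)**

1. *Put $\beta=\lfloor\sqrt{ps}/6\rfloor$ and $c=\lceil\beta/p\rceil$. Partition $L$ so that it has $J=\lceil N/\beta\rceil$ diagonal blocks $T$, each of order at most $\beta$.*
2. *Make $p$ downward row sweeps. In each sweep and each block $T$, solve $Tx=e_j$ by forward substitution for the next $c$ values of $j$. Round each component to the nearest multiple of $1/N$ as it is computed. Discard the solutions on leaving $T$.*
3. *Reject if a diagonal entry is zero or a component exceeds $2K$ in modulus. Otherwise accept.*

Since $p\le s$, the number of stored components is at most $\beta c\le s/36+s/6\le s/3$. So there are at most $(4KN+1)^{\beta c}+1\le K^s$ states. Each component of each residual $Tx-e_j$ is at most $1/(2N)$ in modulus.

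Suppose that $\sigma_N(L)\ge1/K$. The inverse of a leading principal submatrix of $T$ is a submatrix of $L^{-1}$. Thus every partial solution has norm at most $2K$, and $L$ is accepted.

Conversely, suppose that $L$ is accepted. The computed inverse $\widehat T$ of each block satisfies $\|T\widehat T-I\|\le1/2$ and $\|\widehat T\|\le2K\beta$. Hence $\|T^{-1}\|\le\mu:=4K\beta\le K^2-1$. Let $Lx=f$, and let $a_i$ be the norm of the first $i$ blocks of $x$. Then $a_i\le a_{i-1}+\mu(\|f\|+a_{i-1})$, which gives
$$\|L^{-1}\|\le(1+\mu)^J\le K^{2J},\qquad J\le13N/\sqrt{ps}.$$

In exact arithmetic, we can omit the rounding and the size test and accumulate $F=\sum_T\|T^{-1}\|_F^2$. We accept if the diagonal has no zero and $F\le NK^2$. The same conclusions hold with $\mu=K\sqrt N$, and now $K$ enters only in the output. This proves the upper bound.

**Theorem 2.1** *Under (2), there is a $(p,s)$-estimator of each type that accepts whenever $\sigma_N(L)\ge1/K$ and rejects whenever $\sigma_N(L)<K^{-26N/\sqrt{ps}}$.*

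The test costs $O(N\beta^2)=O(Nps)$ operations. For $s=O(N)$, this is the order of the cost of $p$ triangular solves.

## 3 Constructing the Matrices

Two ingredients of the construction are standard. Matrix products can be embedded in the inverse of a block triangular matrix, as in [7]. A deterministic algorithm with little memory cannot test two long strings for equality; see Yao [19] and Alon, Matias and Szegedy [1]. We combine them by building a matrix that is well conditioned because pairs of blocks $X_j$ and $Y_j$ are equal.

The main difficulty is to break these equalities so that exactly one singular value becomes small. Differences $D_j=X_j-Y_j$ of rank one are easy to detect, since their antidiagonal sums cannot all vanish. We therefore let each $D_j$ range over a large space, chosen so that every product $D_{j+1}D_j$ has rank at most one.

Let $d=2r-1$, $0<\gamma\le2^{-9}$ and $\varepsilon=\gamma^2$. Given $X_j,Y_j\in\mathrm R^{d\times d}$ for $1\le j\le\ell$, the *chain* $M(X,Y)$ is the matrix of the system
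$$\begin{aligned}
\varepsilon x_0&=f_0,\\
y_j-x_{j-1}&=f_j',\\
t_j-X_jx_{j-1}&=f_j'',\\
\varepsilon x_j-t_j+Y_jy_j&=f_j,\qquad 1\le j\le\ell,
\end{aligned}\tag{3}$$
in the unknown $\xi=(x_0,y_1,t_1,x_1,\dots,y_\ell,t_\ell,x_\ell)$. It is lower triangular of order $(3\ell+1)d$. We call $j$ a *stage* and $X_j,Y_j$ its *variable blocks*. No row or column meets two variable blocks.

Assume that $\|X_j\|,\|Y_j\|\le1$. The diagonal, the blocks $-I$, and the variable blocks each form a matrix of norm at most one, so $\|M\|\le3$. Eliminating $y_j$ and $t_j$ gives
$$\varepsilon x_0=g_0,\qquad\varepsilon x_j=D_jx_{j-1}+g_j, \tag{4}$$
where $g_0=f_0$ and $g_j=f_j+f_j''-Y_jf_j'$. Write $f$ for the whole right-hand side of (3), and $x$ and $g$ for the stacked vectors. Then
$$\|g\|\le\sqrt3\,\|f\|,\qquad\|\xi\|\le\sqrt3\,\|x\|+\|f\|. \tag{5}$$
If all $D_j$ vanish, (4) and (5) give $\sigma_{\min}(M)\ge\varepsilon/4$.

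An orthogonal matrix of order $d$ determines a *frame* $(z,\mathcal U,\mathcal V)$. Here $z$ is its first column, $\mathcal U$ is spanned by columns $1,\dots,r$, and $\mathcal V$ is spanned by columns $1,r+1,\dots,d$. Thus $\mathcal V=\mathrm{span}(z)\oplus\mathcal U^\perp$. Suppose that there are frames $(z_j,\mathcal U_j,\mathcal V_j)$, $0\le j\le\ell$, such that
$$\mathrm{range}(D_j)\subseteq\mathcal U_j,\quad\mathrm{range}(D_j^T)\subseteq\mathcal V_{j-1},\quad|z_j^TD_jz_{j-1}|\ge\gamma\qquad(1\le j\le\ell). \tag{6}$$
Let $\Pi_j$ be the orthogonal projector onto $\mathcal U_j^\perp$, and put $\alpha_j=z_j^Tx_j$. Then
$$D_jx_{j-1}=\alpha_{j-1}D_jz_{j-1}+D_j\Pi_{j-1}x_{j-1},\qquad\Pi_jD_j=0. \tag{7}$$

We first show that at most one singular value is small. By (4) and (7), $\varepsilon\Pi_jx_j=\Pi_jg_j$ for all $j$. Therefore
$$\varepsilon x_j=\alpha_{j-1}D_jz_{j-1}+h_j,\qquad h_j:=g_j+\varepsilon^{-1}D_j\Pi_{j-1}g_{j-1}. \tag{8}$$
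Put $h_0=g_0$. Since $\|D_j\|\le2$, we have $\|h\|\le3\|g\|/\varepsilon$. Multiplying (8) by $z_j^T$ gives
$$\gamma|\alpha_{j-1}|\le\varepsilon|\alpha_j|+\|h_j\|.$$
Restrict $\xi$ to the hyperplane $\alpha_\ell=0$. There $\gamma\|\alpha\|\le\varepsilon\|\alpha\|+\|h\|$, so $\|\alpha\|\le2\|h\|/\gamma$. By (8),
$$\varepsilon\|x\|\le2\|\alpha\|+\|h\|\le5\|h\|/\gamma .$$
With (5), this gives $\|\xi\|\le46\gamma^{-5}\|f\|$ on the hyperplane. By the Courant–Fischer theorem, the second smallest singular value of $M$ is at least $\gamma^5/46$.

Next we show that one singular value is very small, even after the entries are rounded. Let $\widetilde M$ be obtained by changing each variable block by at most $\varepsilon^3/8$ in norm. Solve its system with $f_0=\varepsilon z_0$ and all other right-hand sides zero. Then
$$x_0=z_0,\qquad\varepsilon x_j=(D_j+E_j)x_{j-1},\qquad\|E_j\|\le\varepsilon^3/4.$$
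We claim that
$$\|x_j\|\le\frac2\varepsilon|\alpha_j|,\qquad\|\Pi_jx_j\|\le\frac\varepsilon2|\alpha_j|. \tag{9}$$
This holds for $j=0$. Assume it for $j-1$, and put $a=|\alpha_{j-1}|$. Then $\|E_jx_{j-1}\|\le\varepsilon^2a/2$ and $\|D_j\Pi_{j-1}x_{j-1}\|\le\varepsilon a$. From (6) and (7),
$$\varepsilon|\alpha_j|\ge(\gamma-\varepsilon-\varepsilon^2/2)a\ge\gamma a/2,\qquad\varepsilon\|x_j\|\le4a,\qquad\varepsilon\|\Pi_jx_j\|\le\varepsilon^2a/2.$$
Thus $|\alpha_j|\ge a/(2\gamma)\ge2a$, and (9) follows for $j$. Consequently $\|\xi\|\ge|\alpha_\ell|\ge(2\gamma)^{-\ell}$, while $\|f\|\le1$.

Finally, $\|\widetilde M-M\|\le\gamma^6/8$, and both $\varepsilon/4$ and $\gamma^5/46$ exceed $5\gamma^6$. Weyl's inequality completes the proof of our first lemma.

**Lemma 3.1** *With the notation and assumptions above, $\|\widetilde M\|\le4$. If $X_j=Y_j$ for all $j$, then $\sigma_{\min}(\widetilde M)\ge4\gamma^6$. If (6) holds, then $\sigma_{\min}(\widetilde M)\le(2\gamma)^\ell$, and all other singular values of $\widetilde M$ are at least $4\gamma^6$.*

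The matrices presented to the estimator consist of 100 chains, padded to order $N$:
$$L(X,Y)=\tfrac14\,\mathrm{diag}\bigl(\widetilde M^{(1)},\dots,\widetilde M^{(100)},I\bigr).$$
The index $j$ now runs over all $100\ell$ stages. For an estimator of finite type, the tilde means that the entries of the variable blocks are rounded to the nearest multiple of $4\eta$, where $\eta=2^{-\lceil\log_2(NK)\rceil}$. For an estimator of real type, nothing is rounded.

Fix an estimator and blocks $G=(G_j)$. We call the run on $L(G,G)$ the *base run*. For a stage $j$ and a matrix $Z$, run the estimator with $X_j=Y_j=Z$ and $X_i=Y_i=G_i$ for $i\ne j$. Let $\varphi_j(Z)$ be the list of the $2p$ states reached just after the last line through $X_j$, and the last line through $Y_j$, in each sweep. The function $\varphi_j$ does not depend on $G_j$.

Suppose that $\varphi_j(Z_j)=\varphi_j(G_j)$ for every $j$. Divide each sweep into segments. A segment is either the $d$ consecutive lines through a variable block or a single other line.

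Compare the run defining $\varphi_j(Z_j)$ with the base run. By induction, they agree at the end of every segment. For a segment through $X_j$ or $Y_j$ this is the hypothesis, and on all other segments they read the same data. Hence, in each sweep, reading $X_j=Z_j$ from the entry state of the base run leads to the exit state of the base run.

The lines through $X_j$ meet no other variable block. So a second induction over the segments allows all these replacements to be made together.

**Lemma 3.2** *If $\varphi_j(Z_j)=\varphi_j(G_j)$ for every stage $j$, then the estimator has the same final state on $L(Z,G)$ as on $L(G,G)$.*

## 4 Lower Bound Analysis

It remains to find undetected changes $Z_j-G_j$ that satisfy (6). We draw the frames at random, independently of $G$, so that the base run carries no information about them. Three estimates are needed.

Let $r\ge3$, and let $u,v$ be independent and uniform on the unit sphere of $\mathrm R^r$. For a bounded nonempty set $\mathcal F\subset\mathrm R^{r\times r}$, define
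$$\omega(\mathcal F)=\mathrm E\,\sup_{R\in\mathcal F}u^TRv,\qquad\psi(v)=\mathrm E_u\sup_{R\in\mathcal F}u^TRv.$$
Both are nonnegative. They are unchanged if $\mathcal F$ is translated or replaced by its closed convex hull.

The first estimate says that a set with small $\omega$ has small measure. Let $\kappa_r\le(2\pi e/r)^{r/2}$ be the volume of the unit ball. Urysohn's inequality [14] states that a compact convex set $B\subset\mathrm R^r$ has volume at most $\kappa_r(\mathrm E\max_{y\in B}u^Ty)^r$.

Take $\mathcal F$ compact and convex. For an orthonormal basis $v_1,\dots,v_r$, the map $R\mapsto(Rv_1,\dots,Rv_r)$ is an isometry in the Frobenius norm. Urysohn's inequality and the arithmetic–geometric mean inequality give
$$\mathrm{vol}(\mathcal F)^{1/r^2}\le\prod_i\mathrm{vol}(\mathcal Fv_i)^{1/r^2}\le\kappa_r^{1/r}\,\frac1r\sum_i\psi(v_i).$$
Averaging over bases yields $\mathrm{vol}(\mathcal F)^{1/r^2}\le\sqrt{2\pi e/r}\;\omega(\mathcal F)$. An $r\times r$ matrix with independent $\mathcal N(0,1/(36r))$ entries has density at most $(36r/2\pi)^{r^2/2}$. Since $6\sqrt e<10$, we have the following bound.

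**Lemma 4.1** *Let $W\in\mathrm R^{r\times r}$ have independent $\mathcal N(0,1/(36r))$ entries. For every bounded nonempty measurable $\mathcal F$,*
$$\Pr[W\in\mathcal F]\le(10\,\omega(\mathcal F))^{r^2}.$$

The second estimate passes from the average over $(u,v)$ to most pairs $(u,v)$. Suppose that $\omega(\mathcal F)\ge\theta$ and that all members of $\mathcal F$ have norm at most 2. Let $\theta\le\theta_0$, where $\theta_0\le2^{-9}$ is an absolute constant to be chosen. There are two cases.

Let $\theta\ge r^{-1/4}$. By concentration on the sphere [17, Theorem 5.1.4], a 2-Lipschitz function falls more than $t$ below its mean with probability at most $2e^{-c_1rt^2}$, where $c_1>0$ is absolute. Apply this with $t=\theta/4$, first to $\psi$ and then to $u\mapsto\sup_Ru^TRv$. We get $\sup_Ru^TRv\ge\theta/2>\theta^{22}$, except with probability $4e^{-c_1\sqrt r/16}$. Here $r\ge\theta_0^{-4}$, so this probability is at most $1/(8r^2)$ if $\theta_0$ is small enough.

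Let $\theta<r^{-1/4}$. Fix $R\in\mathcal F$ with $\|R\|\ge\theta/2$. A coordinate of a uniform unit vector has density at most $\sqrt{r/2\pi}$, so it lies in $[-t,t]$ with probability at most $t\sqrt r$. Hence $\|Rv\|\ge t\|R\|$ and $|u^TRv|\ge t\|Rv\|$, except with probability $2t\sqrt r$. For $t=r^{-5/2}/16$, this probability is $1/(8r^2)$, and
$$|u^TRv|\ge\frac{\theta}{512\,r^5}\ge\frac{\theta^{21}}{512}\ge\theta^{22}.$$

**Lemma 4.2** *Let $0<\theta\le\theta_0$ and $\omega(\mathcal F)\ge\theta$, and let $\|R\|\le2$ for all $R\in\mathcal F$. With probability at least $1-1/(8r^2)$, some $R\in\mathcal F$ satisfies $|u^TRv|\ge\theta^{22}$.*

The third estimate replaces the counting of states for estimators of real type. We use three facts from real algebraic geometry [3].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic map is continuous outside a set of measure zero.
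- In a semialgebraic family of subsets of the line, the number of connected components is bounded.

Let $\phi_\pi:\mathrm R^a\to\mathrm R^{a'}$, with $a'<a$, be jointly semialgebraic in its argument and a parameter $\pi$. Let $\Omega_\pi\subseteq[-1,1]^a$ be a semialgebraic family of sets. Call $W\in\Omega_\pi$ *$\delta$-isolated* if every $W'\in\Omega_\pi$ with $\phi_\pi(W')=\phi_\pi(W)$ is at Euclidean distance less than $\delta$ from $W$.

Let $S_0$ be the set of $\delta$-isolated points at which $\phi_\pi$ is continuous. It contains no closed ball of radius $\delta$. Otherwise the Borsuk–Ulam theorem would give two antipodal points on the boundary of the ball with the same image. Define
$$S_i=\{W:\ W+[0,2\delta]e_i\subseteq S_{i-1}\},\qquad1\le i\le a.$$
Then $S_a$ is empty, because a cube of side $2\delta$ contains such a ball.

The sets $S_i$ form semialgebraic families in $(\pi,\delta)$. So each line parallel to $e_i$ meets $S_{i-1}$ in at most $B$ components, with $B$ independent of the line, $\pi$ and $\delta$. Each component loses length at most $2\delta$ in passing to $S_i$. By Fubini's theorem, $\mathrm{vol}(S_0)\le aB2^a\delta$.

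**Lemma 4.3** *The set of $\delta$-isolated points has volume at most $C\delta$, where $C$ is independent of $\pi$ and $\delta$.*

We now put the pieces together. Fix a $(p,s)$-estimator with $s\ge N$ and $\nu:=10^{-6}N/\sqrt{ps}\ge2$. Set
$$r=\lceil20\sqrt{ps}\,\rceil,\qquad d=2r-1,\qquad\ell=\lfloor N/(400d)\rfloor .$$
Then $d\le42\sqrt{ps}$, $\ell\ge8\nu$ and $100(3\ell+1)d\le N\le r^2$. Let $\gamma$ be the power of two in $[K^{-1/7},2K^{-1/7})$, and put $\theta=\gamma^{1/22}$. For $K$ above an absolute constant,
$$\gamma\le2^{-9},\qquad\theta\le\theta_0,\qquad20\theta\le K^{-1/200},\qquad2\gamma\le K^{-1/8}. \tag{10}$$
Rounding changes a variable block by at most $2d\eta\le2\gamma^7\le\varepsilon^3/8$, as Lemma 3.1 requires. The fixed entries $\pm1/4$ and $\varepsilon/4$ of $L(X,Y)$ are already multiples of $\eta$.

Let all entries of all $G_j$ be independent $\mathcal N(0,1/(36r))$ variables. Independently, draw the $\ell+1$ frames of each chain from independent Haar orthogonal matrices.

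Fix a stage $j$. Let the columns of $U$ and $V$ be orthonormal bases of $\mathcal U_j$ and $\mathcal V_{j-1}$, chosen as functions of these subspaces alone. Define the set of undetected changes
$$\mathcal F_j=\{R:\ \|G_j+URV^T\|\le1,\ \ \varphi_j(G_j+URV^T)=\varphi_j(G_j)\}.$$
We bound the probabilities of three bad events.

*First event: $\|G_j\|>1$.* A standard Gaussian matrix of order $d$ has norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$ [6, Theorem II.13]. Since $6\sqrt r\ge4\sqrt d$, this event has probability at most $e^{-2d}\le1/(8r^2)$.

*Second event: $\|G_j\|\le1$ and $\omega(\mathcal F_j)<\theta$.* Write $G_j=G^\perp+UWV^T$ with $W=U^TG_jV$. Condition on $U$, $V$, $G^\perp$ and all $G_i$ with $i\ne j$. Then $W$ has the distribution in Lemma 4.1. The map $\phi(W)=\varphi_j(G^\perp+UWV^T)$ divides
$$\Omega=\{W:\ \|G^\perp+UWV^T\|\le1\}\subseteq[-1,1]^{r\times r}$$
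into level sets, and $\mathcal F_j$ is a translate of the level set containing $W$.

For finite type, there are at most $K^{2ps}$ level sets. They are measurable because $\phi$ depends only on the rounded entries. By Lemma 4.1, (10) and $r^2\ge400ps$, the second event has probability at most
$$K^{2ps}(10\theta)^{r^2}\le K^{2ps-r^2/200}\,2^{-r^2}\le2^{-r^2}\le\frac1{8r^2}.$$

For real type, $\phi$ takes values in $\mathrm R^{2ps}$, and $2ps<r^2$. Apply Lemma 4.3, with $\pi$ consisting of $\varepsilon$ and the conditioned variables. Since $W$ has bounded density, there is a $\delta>0$ such that $W$ is $\delta$-isolated with probability at most $1/(8r^2)$. This $\delta$ does not depend on $K$, because $\varepsilon$ is one of the parameters, and one $\delta$ serves for all stages.

If $W\in\Omega$ is not $\delta$-isolated, then $\mathcal F_j$ contains $0$ and some $R$ with $\|R\|_F\ge\delta$. As $R\mapsto\mathrm E|u^TRv|$ is a norm,
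$$\omega(\mathcal F_j)\ge\tfrac12\mathrm E|u^TRv|\ge c_r\delta$$
for some $c_r>0$ depending only on $r$. So the bound $1/(8r^2)$ holds again once $K$ is large enough that $\theta\le c_r\delta$.

*Third event: the first two do not occur, but $|z_j^TURV^Tz_{j-1}|<\gamma$ for every $R\in\mathcal F_j$.* Condition on $G$, $\mathcal U_j$ and $\mathcal V_{j-1}$ only. This fixes $\mathcal F_j$, whose members have norm at most 2. The vectors $U^Tz_j$ and $V^Tz_{j-1}$ come from different frames, so they are independent. By rotation invariance, each is uniform on the sphere. By Lemma 4.2, the event has probability at most $1/(8r^2)$.

There are at most $r^2$ stages. So with probability at least $5/8$, no bad event occurs at any stage. Fix such an outcome. For every $j$, we have $\|G_j\|\le1$ and a matrix $D_j=URV^T$ that satisfies (6), with
$$\|G_j+D_j\|\le1,\qquad\varphi_j(G_j+D_j)=\varphi_j(G_j).$$

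Let $L_0=L(G,G)$, and let $w$ be the unit vector returned for $L_0$. On one of the 100 chains, $w$ has norm at most $1/10$. Put $Z_j=G_j+D_j$ on that chain and $Z_j=G_j$ elsewhere, and let $L_1=L(Z,G)$.

By Lemma 3.2, the final states on $L_0$ and $L_1$ agree. Lemma 3.1 gives the singular value bounds, since $\gamma^6\ge1/K$ and $(2\gamma)^\ell\le K^{-\ell/8}\le K^{-\nu}$. The smallest singular value of $L_1$ is simple, and its singular vectors are supported on the chosen chain. This completes the proof of the main result.

**Theorem 4.4** *There is an absolute constant $K_0$ with the following property. Let $s\ge N$ and $\nu=10^{-6}N/\sqrt{ps}\ge2$. For every $K\ge K_0$ and every $(p,s)$-estimator of finite type with base $K$, there are lower triangular matrices $L_0$ and $L_1$, of order $N$ and norm at most one, on which the estimator has the same final state, while*
$$\sigma_N(L_0)\ge K^{-1},\qquad\sigma_{N-1}(L_1)\ge K^{-1},\qquad0<\sigma_N(L_1)\le K^{-\nu}.$$
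*The returned unit vector $w$ and the last right singular vector $v_N$ of $L_1$ satisfy $|w^Tv_N|\le1/10$. The entries of both matrices are multiples of $2^{-\lceil\log_2(NK)\rceil}$.*

*For an estimator of real type, the same holds, apart from the claim about the entries, for all $K$ above a threshold that depends on the estimator.*

For $K\ge N$, Theorems 2.1 and 4.4 determine the best exponent up to a constant factor. Knowing that only one singular value can be small does not change its order.

The bound is also strong for constant $K$. For large $N$, an estimator with $O(1)$ sweeps and $O(N\log N)$ bits confuses a matrix of condition number at most $K_0$ with one whose ratio $\sigma_{N-1}/\sigma_N$ is $2^{\Omega(\sqrt{N/\log N})}$.

For Van Loan's estimator followed by $q=o(N)$ solves in exact arithmetic, the estimate is never below $\sigma_N(L)$. It is therefore at least $1/K$ on both matrices. On $L_1$ it is too large by a factor of at least $K^{\nu-1}$, where $\nu$ has order $\sqrt{N/(q+1)}$.

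## 5 STLS Examples

Let $L_0$ and $L_1$ be as in Theorem 4.4, and let $m>n>k$ and $\lambda>0$ be arbitrary.

Consider first the existence test. Put $k=N+1$. For $L\in\{L_0,L_1\}$, define
$$A=\begin{bmatrix}L&0&0\\0&1&0\\0&0&0\end{bmatrix},\qquad\lambda b=e_k+\frac1{2K}e_{k+1}.$$
The nonzero singular values of $C$ are those of $L$ and those of
$$\begin{bmatrix}1&1\\0&1/(2K)\end{bmatrix}.$$
The smaller singular value of this $2\times2$ matrix lies in $[1/(4K),1/(2K)]$. For $L_0$, we get $\sigma_k(A)\ge1/K\ge2\sigma_{k+1}(C)$. For $L_1$, we get $\sigma_k(A)=\sigma_N(L_1)=\sigma_{k+1}(C)$, since $K^{-\nu}\le1/(4K)$.

**Corollary 5.1** *Under the hypotheses of Theorem 4.4, a $(p,s)$-estimator that sweeps over $L$ cannot distinguish $\sigma_k(A)\ge2\sigma_{k+1}(C)$ from $\sigma_k(A)=\sigma_{k+1}(C)$, even if it knows all other data of the problem.*

In both problems, $b$ has nonzero components in $\mathrm{range}(A)$ and in its orthogonal complement. So these two conditions, quoted as sufficient in [18, Section 1], cannot replace the test.

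Consider next the solution. The method of [18, Section 2] starts from a complete orthogonal decomposition
$$C=\bar P\begin{bmatrix}\bar L&0\\0&0\end{bmatrix}\bar Q^T$$
and evaluates (1) from the last right singular vector of $\bar L$. Put $k=N-1$ and $\bar L=L_1$.

Choose the sign of $v_N$ so that $w=av_N+a'v'$, where $v'$ is a unit vector orthogonal to $v_N$, $0\le a\le1/10$ and $a'=\sqrt{1-a^2}$. Let $y_\pm=(v_N\pm v')/\sqrt2$. Take any $\bar P$ with orthonormal columns and any orthogonal $\bar Q$ with last row $[y_+^T\ \ 0]$.

The leading $n\times N$ block $Q'$ of $\bar Q$ satisfies $Q'^TQ'=I-y_+y_+^T$. Hence $A$ has rank $k$, and its nonzero singular values are those of $\bar L$ restricted to $y_+^\perp$. A unit vector in $y_+^\perp$ has a component of at most $1/\sqrt2$ along $v_N$. Therefore $\sigma_k(A)\ge1/(\sqrt2K)$.

Evaluating (1) with $v_N$ and with its estimate $w$ gives
$$\lambda x_{\rm STLS}=-\frac{Q'v_N}{y_+^Tv_N}=-Q'y_-,\qquad\lambda\widehat x=-\frac{Q'w}{y_+^Tw}=\frac{a'-a}{a'+a}\,Q'y_-.$$

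**Corollary 5.2** *Under the hypotheses of Theorem 4.4, suppose that the singular vector is supplied by a $(p,s)$-estimator applied to $\bar L$ alone. There are a rank-deficient STLS problem and a complete orthogonal decomposition of $C$ with*
$$\|C\|\le1,\qquad\sigma_k(A)\ge\frac1{\sqrt2K},\qquad\sigma_{k+1}(C)\le K^{-\nu},\qquad\|\lambda x_{\rm STLS}\|=1,$$
*for which the computed solution is $\widehat x=-\rho\,x_{\rm STLS}$ with $0.8\le\rho\le1$.*

These results have the following limits.

- They are worst-case results. The constants have not been optimized, and they say nothing about the matrix orders tested in [18].
- They concern estimation from a given, read-only triangular factor. The full algorithm of [18] overwrites its factor and calls the estimator after every appended column. We do not claim that this whole process fails on our examples.
- Corollary 5.2 does not apply to an estimator that also reads the last row of $\bar Q$. Corollary 5.1 has no such restriction.
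- Determinism is essential, as Dixon's estimator [9] shows.

**Conclusion:** With $O(N)$ workspace, extra triangular solves cannot make a deterministic sweep estimator reliable on all triangular matrices until their number is of order $N$.
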